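\documentclass[twocolumn]{IEEEtran}

\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{xspace}

\newtheorem{theorem}{Theorem}
\newcommand{\minC}{\textsc{MinCost}\xspace}
\newcommand{\maxC}{\textsc{MaxCred}\xspace}
\newcommand{\twoF}{\textsc{MaxCred-2F}\xspace}
\newcommand{\XC}{\textsc{Exact Cover}\xspace}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\cred}{cred}

\begin{document}

\title{Short Proofs for Credibility Optimization in Social Swarming}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a social swarm, a director confirms an event by requesting reports from smartphone users, trading the credibility of the reports against their cost. Liu, Terlecky, Bar-Noy, Govindan and Neely stated two theorems about this problem: it is NP-hard, and a greedy algorithm solves it when there are two report formats. We give a short proof of each. Hardness follows from Karp's encoding of Exact Cover, written in base $N+1$ for a swarm of $N$ reporters. The reduction needs no gadgets and no passage through Knapsack, and its instances obey the power-law credibility model. Optimality of the greedy algorithm follows from one chain of inequalities, obtained by putting a price on the expensive format. No interchange argument is needed.
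\end{abstract}

\section{Introduction}

A group of people carrying smartphones can serve as witnesses to an event, such as the sighting of a missing person. Their reports differ in value: video is more convincing than text, and a nearby witness is more convincing than a distant one. Reports also consume network resources. The director of the group must therefore decide who should report, and in which format.

Liu et al.~\cite{Liu10} formalized this decision as two optimization problems, \minC and \maxC. Their paper contains two theorems. The first (Theorem~3.1 there) says that both problems are NP-hard; the proof is omitted and is described as a reduction from Knapsack. The second (Theorem~1 there) says that a greedy algorithm solves \maxC for two formats; it is proved by an interchange argument.

This paper proves both theorems in full.
\textbf{1)} We prove hardness in a single step from \XC (Section~\ref{sec:hard}). The obstacle to a reduction from Knapsack is that an item can be packed only once, while a format can be used many times. In \XC, using a set twice already violates the definition of a solution, so the obstacle disappears. The proof works even when all reporters are identical.
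\textbf{2)} We prove optimality of the greedy algorithm by bounding every competing assignment directly (Section~\ref{sec:two}). The key fact is that the maximum of two non-increasing sequences is non-increasing.

The only outside result we use is the NP-completeness of \XC. Section~\ref{sec:related} credits the classical ideas behind the two proofs and compares them with earlier arguments.

\section{Terminology and Model}
\label{sec:model}

We use the noise-free, additive model of~\cite{Liu10}. There are $N$ \emph{reporters} and $R$ \emph{formats} $f_1,\dots,f_R$. A report in format $f_j$ has \emph{cost} $e_j>0$, whoever sends it. If reporter $i$ is at distance $r_i$ from the event, its report in format $f_j$ has \emph{credibility}
\begin{equation}\label{eq:model}
c_{i,j}=\frac{\gamma_j}{\max(r_i,h_0)^{\delta_j}},
\end{equation}
where $h_0>0$, $0<\gamma_1\le\dots\le\gamma_R$ and $\delta_1>\dots>\delta_R>0$.

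An \emph{assignment} $x$ chooses a set $\mathcal X$ of \emph{active} reporters and one format $f_{x(i)}$ for each $i\in\mathcal X$. The other reporters are \emph{idle}. We write
\[
\cost(x)=\sum_{i\in\mathcal X}e_{x(i)},\qquad
\cred(x)=\sum_{i\in\mathcal X}c_{i,x(i)}.
\]

\section{The One-Shot Problem}

Both theorems concern a single event. We first treat an arbitrary number of formats, then two formats, and end with some consequences of the proofs.

\subsection{Problem Formulation and Complexity}
\label{sec:hard}

\subsubsection{The Two Problems}
Given a target $C>0$, \minC asks to minimize $\cost(x)$ subject to $\cred(x)\ge C$, the minimum being $+\infty$ if no assignment qualifies. Given a budget $B>0$, \maxC asks to maximize $\cred(x)$ subject to $\cost(x)\le B$. The input lists the reporters and the formats, with numbers in binary. The optimal value of either problem tells us whether some assignment satisfies
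\begin{equation}\label{eq:decision}
\cost(x)\le B\quad\text{and}\quad\cred(x)\ge C .
\end{equation}

\subsubsection{Hardness}
An instance of \XC consists of distinct nonempty subsets $T_1,\dots,T_R$ of $U=\{0,\dots,N-1\}$. The question is whether some of them partition $U$. This problem is NP-complete~\cite{Karp}.

\begin{theorem}\label{thm:hard}
\minC and \maxC are NP-hard. This holds for credibilities of the form~\eqref{eq:model}, even when all reporters are at the same distance from the event and the credibility of each report equals its cost.
\end{theorem}

\begin{IEEEproof}
Given an instance of \XC, place $N$ reporters at distance $h_0=1$, create one format for each set, and let
\[
\gamma_j=e_j=\sum_{t\in T_j}(N+1)^t,\qquad
B=C=\sum_{t\in U}(N+1)^t .
\]
Number the sets so that $\gamma_j$ increases, and take $\delta_j=R+1-j$. This instance of~\eqref{eq:model} is built in polynomial time. It has $c_{i,j}=e_j$, so~\eqref{eq:decision} says that $\cost(x)=B$.

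Now $\cost(x)=\sum_{t\in U}k_t(N+1)^t$, where $k_t$ counts the active reporters whose set contains $t$. Since $k_t\le N$, these counts are the digits of $\cost(x)$ in base $N+1$. Hence $\cost(x)=B$ exactly when every $k_t$ is $1$, that is, when the sets of the active reporters partition $U$. A partition of $U$ has at most $N$ parts, so there are enough reporters to realize any exact cover. Thus~\eqref{eq:decision} is satisfiable if and only if an exact cover exists.
\end{IEEEproof}

For example, with $N=3$, the sets $\{0\}$, $\{0,1\}$ and $\{1,2\}$ become formats of cost $1$, $5$ and $20$, and $B=21$. The sum $1+20$ is the exact cover. The sum $1+5+5+5+5$ reaches $21$ through a carry, but it needs more reporters than the swarm has.

\subsection{The Greedy Algorithm for Two Formats}
\label{sec:two}

Now let $R=2$. As in the corresponding section of~\cite{Liu10}, we relabel the formats so that $f_1$ is the expensive one, with $e_1=\beta>1$ and $e_2=1$, and we number the reporters from nearest to farthest. We assume only that $c_{m,1}$ and $c_{m,2}$ are non-negative and non-increasing in $m$. Algorithm~\ref{alg} restates the algorithm of Liu et al.

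\begin{algorithm}
\caption{\twoF, from~\cite{Liu10}}\label{alg}
\small
Let $d_m=c_{m,1}-c_{m,2}$. For $i=0,\dots,\min(N,\lfloor B/\beta\rfloor)$:
\begin{enumerate}
\item Let $a=\min(N,\,i+\lfloor B-\beta i\rfloor)$ and $\mathcal A=\{1,\dots,a\}$.
\item Let $\mathcal D$ consist of $i$ members of $\mathcal A$ with the largest $d_m$, with ties broken in any way.
\item Let $x_i$ use $f_1$ on $\mathcal D$ and $f_2$ on $\mathcal A\setminus\mathcal D$, leaving the rest idle.
\end{enumerate}
\textbf{OUTPUT}: an $x_i$ of largest credibility.
\end{algorithm}

After one sort of the $d_m$, each iteration is a scan of the sorted list, so the running time is $O(N^2)$.

\begin{theorem}\label{thm:two}
\twoF returns an assignment of maximum credibility among those of cost at most $B$.
\end{theorem}

\begin{IEEEproof}
Each $x_i$ costs $\beta i+(a-i)\le B$. Let $x$ be any assignment of cost at most $B$, with active set $\mathcal X$ and with $i$ reports in format $f_1$. Then iteration $i$ is executed, and $|\mathcal X|\le a$. Choose a \emph{price} $\lambda$ with $d_m\ge\lambda$ on $\mathcal D$ and $d_m\le\lambda$ on $\mathcal A\setminus\mathcal D$. The sequence
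\[
u_m=\max(c_{m,1}-\lambda,\;c_{m,2}),\qquad 1\le m\le N,
\]
is non-negative and non-increasing, so
\begin{equation}\label{eq:chain}
\cred(x)\le\lambda i+\sum_{m\in\mathcal X}u_m
\le\lambda i+\sum_{m=1}^{a}u_m=\cred(x_i).
\end{equation}
The equality holds because $u_m=c_{m,1}-\lambda$ on $\mathcal D$ and $u_m=c_{m,2}$ on $\mathcal A\setminus\mathcal D$.
\end{IEEEproof}

\subsection{Extensions}

The following observations are not needed for either theorem.

\subsubsection{Reporters at Distinct Distances}
Hardness persists when the distances are distinct and all exceed $h_0$. In the proof of Theorem~\ref{thm:hard}, move reporter $i$ to $r_i=1+i/(2BRN)$ and lower the target to $C=B-\frac12$. The exponents are integers between $1$ and $R$, so the $c_{i,j}$ are rationals of polynomial length. Bernoulli's inequality gives
\[
\Bigl(1-\frac1{2B}\Bigr)\cost(x)\le\cred(x)\le\cost(x).
\]
Costs are integers, so~\eqref{eq:decision} is again equivalent to $\cost(x)=B$.

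\subsubsection{\minC for Two Formats}
Liu et al.\ mention a two-format algorithm for \minC without giving it. One follows from~\eqref{eq:chain}. For each pair $0\le i\le a\le N$, apply steps 2 and 3 of Algorithm~\ref{alg} to $\mathcal A=\{1,\dots,a\}$. By~\eqref{eq:chain}, the resulting candidate is at least as credible as any assignment with $a$ reports of which $i$ are expensive, and it has the same cost. The cheapest candidate with credibility at least $C$ is therefore optimal, and if there is none the instance is infeasible. For fixed $a$, one scan of the sorted list evaluates all $i$, so the total time is $O(N^2)$.

\subsubsection{A Certificate for More Formats}
Let $R$ be arbitrary, with each $c_{m,j}$ non-increasing in $m$, and fix prices $\lambda_1,\dots,\lambda_R$. Suppose that $x^*$ activates reporters $1,\dots,a$ and gives each a format attaining $u_m=\max_j(c_{m,j}-\lambda_j)$. Let $\alpha_j$ be the number of times $x^*$ uses $f_j$. Since $u_m$ is non-increasing, every $x$ with the same counts $\alpha_j$ satisfies
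\[
\cred(x)\le\sum_{j=1}^R\lambda_j\alpha_j+\sum_{m=1}^a u_m=\cred(x^*).
\]

\section{Related Work}
\label{sec:related}

The model, the hardness statement, Algorithm~\ref{alg} and its optimality are due to Liu et al.~\cite{Liu10}. They also give dynamic programs and flow algorithms, and treat a time-averaged problem by appeal to existing Lyapunov theory. We do not revisit those parts.

The encoding of sets as integers in Theorem~\ref{thm:hard} is Karp's~\cite{Karp}. He used it, with base one more than the number of sets, to reduce \XC to Knapsack in its subset-sum form. The route indicated in~\cite{Liu10} thus consists of a reduction that makes Knapsack hard, followed by a second one from Knapsack to the swarm. Our observation is that the first reduction suffices once the base is tied to the number of reporters. In particular, we do not assume the hardness of any numerical problem.

The second reduction is not automatic. If the $c_{i,j}$ could be arbitrary, one could embed Knapsack by setting $c_{i,j}=0$ for $i\ne j$, so that each format is useful to one reporter only. This proves a weaker statement, because~\cite{Liu10} defines $c_{i,j}$ by~\eqref{eq:model}, under which the nearest reporter is best in every format. Knapsack with repeated items was shown to be NP-hard by Lueker~\cite{Lueker}. The usual proof doubles the items and adds digits that force one choice from each pair, and a reduction to the swarm must also keep the number of copies polynomial. The proof of Theorem~\ref{thm:hard} needs no extra items or digits.

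A journal version of~\cite{Liu10}, written with Rawitz~\cite{Liu12}, announces hardness proofs in its abstract. Its full text was not available to us. Our comparison is therefore with the route described in~\cite{Liu10}, and we cannot compare line by line with~\cite{Liu12}.

The proof of Theorem~\ref{thm:two} in~\cite{Liu10} is already short, and has two stages. It first modifies an optimal assignment until its active set is $\mathcal A$. This takes repeated swaps of near and far reporters, and the activation of further reporters if too few are active. It then optimizes the formats within $\mathcal A$. Inequality~\eqref{eq:chain} replaces both stages and modifies no assignment. Certifying optimality by prices is classical: see Everett~\cite{Everett} for resource allocation, and Kuhn~\cite{Kuhn} and Bertsekas and Casta\~n\'on~\cite{BC} for assignment and transportation problems. What we add is that, whatever the prices, the net values $u_m$ remain ordered by distance. This selects the nearest reporters with no further argument.

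\section{Conclusions and Future Work}

Each of the two theorems of~\cite{Liu10} rests on one elementary fact. Hardness holds because $N$ numbers with digits $0$ and $1$ add without carries in base $N+1$. The greedy algorithm is optimal because a maximum of non-increasing sequences is non-increasing. Our hard instances use widely varying constants $\gamma_j$, whereas the experiments reported in~\cite{Liu10} take them all equal. The reduction given here does not settle the complexity of that special case.

\end{document}
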